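# Subspace Prox-Linear Methods for Structured Non-convex Problems: Below the $\varepsilon^{-2}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an average of $m$ functions, each the maximum of $n$ smooth non-convex pieces. Hazan, Sabach and Voldman proposed this model for training smooth networks with the hinge loss. The known dimension-free first-order bounds for making the prox-linear gradient smaller than $\varepsilon$ are of order $\varepsilon^{-2}$ or worse. We prove that the exponent $2$ is never optimal when the pieces have Lipschitz Hessians. For every $m$ and $n$, a deterministic first-order method needs only $O(\varepsilon^{-2+c})$ evaluations, in any dimension and with no constraint qualification. The number $c>0$ is explicit, but decays rapidly with $mn$. When ties between pieces are non-degenerate, we obtain $O(m^2n\,\varepsilon^{-7/4}\log(1/\varepsilon))$ evaluations, and this exponent is optimal.

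**Mathematics Subject Classification:** Primary 90C26; Secondary 49J52, 65K05, 90C60.
**Keywords:** Finite maxima, prox-linear method, subspace optimization, evaluation complexity.

## 1 Introduction

A network with smooth activations and a multi-class hinge loss has a training objective whose only non-smoothness is one maximum per example. Hazan, Sabach and Voldman [10] exploited this structure in their Stochastic Proximal Linear Method (SPLM), for which they state the rate $O(m^2/\varepsilon^2)$.

With Lipschitz gradients alone, the exponent $2$ cannot be lowered, even for one smooth function [4]. Softplus networks, however, have derivatives of all orders, and for smooth objectives a Lipschitz Hessian lowers the exponent to $7/4$. We ask whether any such gain survives the maxima.

Our main result, Theorem 3.1, shows that a polynomial gain always survives. It uses the standard prox-linear criterion and allows arbitrarily degenerate ties. Theorem 4.1 recovers the full exponent $7/4$, with polynomial dependence on $m$ and $n$, when the ties are non-degenerate.

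### 1.1 Related work

Convergence of the Proximal Linear Method (PLM) is studied in [2]. Its rate is $O(m\varepsilon^{-2})$ evaluations [6], which to our knowledge is the best published dimension-free first-order bound for this model as $\varepsilon\to0$. Single-sample versions with small steps converge almost surely [7] and have rate $O(\varepsilon^{-4})$ [5].

For smooth functions with Lipschitz Hessian, the exponent $7/4$ was obtained in [1, 3, 11] and shown to be optimal in [16, 17]. It has also been obtained under bound constraints, for a weaker, scaled criterion [14]. In contrast, the recent preprint [18] reports that the $\varepsilon^{-2}$ barrier persists for general constrained problems despite higher-order smoothness. Our bounds depend on the number of pieces, so they do not conflict with it. Higher-order methods for maxima [12] need full Hessians, and forming these from gradients costs a factor equal to the dimension.

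We borrow several ideas:

- orthogonality of successive residuals, from conjugate gradients and from subspace optimization, which goes back to Nemirovski (see [13]);
- the norm penalty in our step, from Ekeland's principle [8];
- in Section 4, Krylov approximation [15], the alternative between near-convexity and negative curvature [1, 3], and second-order corrections [9].

The main new ingredient is the counting argument of Proposition 3.1, which copes with rapidly changing multipliers.

### 1.2 Setting and optimization model

Let $|Y|=n\ge2$, put $k=m(n-1)$, and consider

$$\min_{w\in\mathbb R^p}\ g(w):=\frac1m\sum_{i=1}^m g_i(w),\qquad g_i(w)=\max_{y\in Y}g_{i,y}(w).$$

**Assumption A.** Each piece $g_{i,y}$ is twice differentiable, $\|\nabla^2g_{i,y}\|\le L$, and $\nabla^2g_{i,y}$ is $\rho$-Lipschitz, with $L,\rho>0$. Also $g(w^0)-\inf g\le\Delta$.

An *evaluation* returns the values and gradients of the pieces of one $g_i$ at one point. A *pass* is $m$ evaluations. As in the $O(m\varepsilon^{-2})$ bound for PLM, we count evaluations, work in exact arithmetic, and solve strongly convex subproblems exactly.

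## 2 Background

Let $I$ be a set of pairs $(i,y)$ containing at least one pair for each $i$. Define

$$\Lambda_I=\Big\{\lambda\in\mathbb R^I_+:\ \sum_y\lambda_{i,y}=\tfrac1m\ \ \forall i\Big\},\qquad Z_I=\Big\{\nu\in\mathbb R^I:\ \sum_y\nu_{i,y}=0\ \ \forall i\Big\}.$$

Both sets have dimension at most $k$, and $\|\lambda\|_1=1$ on $\Lambda_I$. We extend vectors by zero outside $I$, and write $\Lambda$ when $I$ contains all pairs. Put $\mathcal L(w,\nu)=\sum\nu_{i,y}g_{i,y}(w)$, so that $g(w)=\max_{\lambda\in\Lambda}\mathcal L(w,\lambda)$. Gradients always refer to the first argument.

**Definition 2.1.** The *prox-linear gradient* is $\mathcal G(w)=-Ld_w$, where $d_w$ minimizes

$$\Psi_w(d)=\max_{\lambda\in\Lambda}\big\{\mathcal L(w,\lambda)+\langle\nabla\mathcal L(w,\lambda),d\rangle\big\}+\tfrac L2\|d\|^2 .$$

The point $w$ is *$\varepsilon$-critical* if $\|\mathcal G(w)\|\le\varepsilon$.

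For $m=1$ this is the quantity studied in [10], up to the choice of step size. In general it is equivalent to the gradient of the Moreau envelope (cf. [6, Theorem 4.5]). We verify it through the inequality

$$\|\mathcal G(w)\|^2\le\|\nabla\mathcal L(w,\lambda)\|^2+2L\big(g(w)-\mathcal L(w,\lambda)\big),\qquad\lambda\in\Lambda. \tag{2.1}$$

Indeed, strong convexity gives $g(w)=\Psi_w(0)\ge\Psi_w(d_w)+\frac L2\|d_w\|^2$, while $\Psi_w\ge\mathcal L(w,\lambda)-\|\nabla\mathcal L(w,\lambda)\|^2/(2L)$ everywhere.

**Remark 2.1.** The valid $\varepsilon^{-2}$ benchmark is that of PLM, because [10, Theorem 3.1] does not hold as stated. In the notation of that paper, take $g_{1,2}(w)=\max\{0,\frac12(w\mp1)^2\}$, $\gamma=1$, $M=2$ and $w^0=1$. Then $w^{t+1}=(w^t\pm1)/2$ and $u^t=w^t$, so $\mathbb E\|u^t\|_{M^{-2}}\ge1/4$ for every $t$. The proof moves a minus sign across a maximum in its inequality (3.15). We use no result of [10].

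## 3 Algorithm and Convergence Analysis

We rescale the problem by measuring lengths in units of $\varepsilon/(8L)$ and values in units of $\varepsilon^2/(32L)$. The parameters then change as follows:

$$(L,\ \varepsilon,\ \rho,\ \Delta)\ \longrightarrow\ \Big(\frac12,\ \ 4,\ \ \frac{\rho\varepsilon}{16L^2},\ \ \frac{32L\Delta}{\varepsilon^2}\Big). \tag{3.1}$$

The two theorems are stated in the original units. The algorithms and all proofs use the new ones.

The method works in epochs. An epoch has an anchor $a$, a radius $R\ge1$, and quadratic models

$$q_{i,y}(x)=g_{i,y}(a)+\langle\nabla g_{i,y}(a),x\rangle+\tfrac12\langle B_{i,y}x,x\rangle .$$

The matrices are symmetric and satisfy

$$\|B_{i,y}-\nabla^2g_{i,y}(a)\|\le\frac1{24R^2}, \tag{3.2}$$

so $\|B_{i,y}\|\le1$. They are never formed. We only need their products with vectors in a subspace, and Lemma 3.1 obtains these from gradients.

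Put $Q(x,\nu)=\sum\nu_{i,y}q_{i,y}(x)$ and $F(x)=\max_{\lambda\in\Lambda}Q(x,\lambda)$. For a subspace $V$ and $\theta\in\{0,1\}$, define the step

$$D_{V,\theta}(x)=\operatorname*{argmin}_{d\in V,\ \|d\|\le1}\Big\{\max_{\lambda\in\Lambda}\big[Q(x,\lambda)+\langle\nabla Q(x,\lambda),d\rangle\big]+\theta\|d\|+\tfrac12\|d\|^2\Big\}. \tag{3.3}$$

Once the matrices are known on $V$, steps from points of $V$ cost no evaluations.

> **Subspace Prox-Linear Method – SubPLM**
>
> 1. Initialization: set $a=w^0$, $R=\frac12\rho^{-1/3}$ and $h=1/(16R)$.
> 2. Epoch: make a pass at $a$, and set $x^0=0$, $V_0=\{0\}$. For rounds $t=1,2,\ldots$
>
>    (a) Set $V_t=V_{t-1}+\operatorname{span}\{\nabla Q(x^{t-1},\lambda):\lambda\in\Lambda\}$, and compute the products of the $B_{i,y}$ with the new directions.
>
>    (b) If $d=D_{V_t,1}(x^{t-1})$ has $\|d\|<1$, return $a+x^{t-1}+d$.
>
>    (c) Otherwise, starting from $x=x^{t-1}$, repeat $d=D_{V_t,1}(x)$, $x\leftarrow x+d$. After each step, if $F(x)\le F(0)-R$, start a new epoch at $a+x$. If not, and $\|d\|\le h$, set $x^t=x$ and call round $t$ *complete*.

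### 3.1 Mathematical Toolbox

We first explain how the models are obtained from first-order information.

**Lemma 3.1.** *Let $v_1,v_2,\ldots$ be adaptively chosen orthonormal vectors. With one pass per vector, one can compute the exact products $B_{i,y}v_l$ for some symmetric matrices satisfying (3.2).*

*Proof.* Fix a piece $f$ and let $H=\nabla^2f(a)$. Start from $B=H$. Let $U$ be the span of the vectors already treated, and $P$ the projector onto $U^\perp$. We maintain two properties: $B$ is known on $U$, and $PBP=PHP$.

Given $v=v_l$, compute $z=(\nabla f(a+sv)-\nabla f(a))/s$ for some $s>0$. Put $\zeta=P(z-Hv)$, so that $\|\zeta\|\le\rho s/2$. Consider the Powell symmetric Broyden update

$$B^+=B+\zeta v^T+v\zeta^T-\langle\zeta,v\rangle vv^T .$$

It agrees with $B$ on $U$. Moreover, $B^+v=(\mathrm{Id}-P)Bv+Pz$, and the first term is known by symmetry. The compression of $B$ to the orthogonal complement of $U+\mathbb Rv$ is unchanged, so both properties persist.

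Finally, $\|B^+-B\|\le3\rho s/2$. Choose $s$ so that this is at most $2^{-l}/(24R^2)$. The last matrix then satisfies (3.2) and agrees with every computed product. □

We may therefore regard the matrices as fixed throughout an epoch. Next we describe a single step. Here $P_V$ denotes the orthogonal projector onto $V$.

**Lemma 3.2.** *Let the $q_{i,y}$ be any quadratics whose Hessians have norm at most $1$. Let $d=D_{V,\theta}(x)$ and $x^+=x+d$.*

*(i) $F(x^+)\le F(x)-\theta\|d\|-\frac12\|d\|^2$.*

*(ii) If $\|d\|<1$, there is $\lambda\in\Lambda$ with $\|P_V\nabla Q(x^+,\lambda)\|\le\theta+2\|d\|$ and*

$$\max_{y'}q_{i,y'}(x^+)-q_{i,y}(x^+)\le\|d\|^2\quad\text{whenever }\lambda_{i,y}>0 .$$

*Proof.* At $x^+$, each piece differs from its linearization at $x$ by at most $\frac12\|d\|^2$. Hence the objective of (3.3) at $d$ is at least $F(x^+)+\theta\|d\|$. By strong convexity it is at most $F(x)-\frac12\|d\|^2$. This proves (i).

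If $\|d\|<1$, the ball constraint is inactive. The optimality condition then gives a $\lambda$, supported on the maximizing linearized pieces, with $\|P_V\nabla Q(x,\lambda)\|\le\theta+\|d\|$. Passing from $x$ to $x^+$ changes this gradient by at most $\|d\|$. The last claim follows from the linearization error. □

Consider an epoch whose complete rounds are $1,\ldots,T$. Let $\lambda^t$ be the multiplier given by Lemma 3.2(ii) for the last step of round $t$, and let $I_t$ be its support. Define

$$\ell_t=\|x^t-x^{t-1}\|,\qquad u^t=(\mathrm{Id}-P_{V_t})\nabla Q(x^t,\lambda^t).$$

Then $x^t\in V_t$, and

$$\|\nabla Q(x^t,\lambda^t)-u^t\|\le1+2h,\qquad F(x^t)-Q(x^t,\lambda^t)\le h^2 . \tag{3.4}$$

**Lemma 3.3.** *Let $1\le s<t\le T$ and $d=x^t-x^s$.*

*(i) $\sum_{l=1}^T\ell_l+T/2<R$.*

*(ii) The vectors $u^1,\ldots,u^T$ are pairwise orthogonal, and $\|u^l\|\le\ell_l$.*

*(iii) $\langle u^s,d\rangle+\langle\nabla Q(x^t,\lambda^s-\lambda^t),d\rangle\le-(t-s)/2$.*

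*(iv) If $I_s=I_t$, then $|\langle\nabla Q(x^t,\nu),d\rangle|\le\|\nu\|_1\big(2h^2+\frac12\|d\|^2\big)$ for all $\nu\in Z_{I_t}$.*

*Proof.* (i) The first step of a complete round has length $1$. Summing Lemma 3.2(i) over round $l$ gives

$$F(x^l)\le F(x^{l-1})-\ell_l-\tfrac12 . \tag{3.5}$$

Now use $F(x^T)>F(0)-R$.

(ii) We have $u^s\in V_{s+1}\subseteq V_t$ and $u^t\perp V_t$. Since $\nabla Q(x^{l-1},\lambda^l)\in V_l$, we also have

$$\|u^l\|\le\|\nabla Q(x^l,\lambda^l)-\nabla Q(x^{l-1},\lambda^l)\|\le\ell_l .$$

(iii) The function $Q(\cdot,\lambda^s)$ is quadratic, so

$$2\big(Q(x^t,\lambda^s)-Q(x^s,\lambda^s)\big)=\big\langle\nabla Q(x^s,\lambda^s)+\nabla Q(x^t,\lambda^t)+\nabla Q(x^t,\lambda^s-\lambda^t),\,d\big\rangle .$$

By (3.4) and (3.5), the left side is at most $-2\|d\|-(t-s)+2h^2$. By (3.4) and $u^t\perp d$, the right side is at least

$$\langle u^s,d\rangle+\langle\nabla Q(x^t,\lambda^s-\lambda^t),d\rangle-2(1+2h)\|d\| .$$

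The terms $2\|d\|$ cancel. Since $\|d\|<R$, the remaining error is $4h\|d\|+2h^2\le\frac12\le\frac{t-s}2$.

(iv) Every piece in $I_t$ is within $h^2$ of its maximum at both points, and $\sum_y\nu_{i,y}=0$ for each $i$. Hence $|Q(x^s,\nu)|$ and $|Q(x^t,\nu)|$ are at most $h^2\|\nu\|_1$. It remains to use the identity

$$\langle\nabla Q(x^t,\nu),d\rangle=Q(x^t,\nu)-Q(x^s,\nu)+\tfrac12\sum\nu_{i,y}\langle B_{i,y}d,d\rangle .\qquad\square$$

### 3.2 Convergence Analysis of SubPLM

Lemma 3.3(i) gives $T<2R$, which corresponds to the rate $\varepsilon^{-2}$. We now show that $T$ is polynomially smaller.

If the multiplier term in Lemma 3.3(iii) were absent, one short displacement would correlate with many orthogonal vectors, contradicting Bessel's inequality. We control that term by splitting $\lambda^s-\lambda^t$ at a gap in the singular values of the active gradients. Below the gap, multipliers must nearly repeat. Above it, they can only move slowly.

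**Proposition 3.1.** *Let $E=(2k+5)^{k+1}$. There is a constant $C_k'$, depending only on $k$, such that every epoch has $T\le C_k'R^{1-1/E}$ complete rounds.*

*Proof.* Choose an integer $\Gamma_0\ge32k^2$, depending only on $k$, such that

$$\Gamma>260(k+1)4^k\lceil E\log_2\Gamma\rceil\qquad\text{for all }\Gamma\ge\Gamma_0 . \tag{3.6}$$

Set $\Gamma=\lfloor R^{1/E}\rfloor$. If $\Gamma<\Gamma_0$, then $T<2R\le2\Gamma_0R^{1-1/E}$ and we are done. So let $\Gamma\ge\Gamma_0$, and suppose for contradiction that $T\ge4R^{1-1/E}$. Then $T\ge2R/\Gamma$ and $T\ge\Gamma^{E-1}$.

*Step 1: slow rounds.* Call $t$ *slow* if $\sum_{l=s+1}^t\ell_l\le\Gamma(t-s)$ for all $0\le s<t$. We use the usual covering argument for maximal functions. Take the largest non-slow $t$ and an interval $(s,t]$ on which this inequality fails, then repeat among the indices up to $s$. The resulting intervals are disjoint and cover all non-slow indices. By Lemma 3.3(i), their total length is at most $R/\Gamma\le T/2$.

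Hence at least $T/2$ indices are slow. For a slow $t$,

$$\|x^t-x^s\|\le\Gamma(t-s)\ \ (s<t),\qquad\|u^t\|\le\Gamma,\qquad\|\nabla Q(x^t,\lambda^t)\|\le\Gamma+2 . \tag{3.7}$$

*Step 2: scales and types.* For $j=0,\ldots,k$ define

$$\omega_0=1,\qquad\tau_j=\Gamma^5(\Gamma^2\omega_j)^k,\qquad\omega_{j+1}=\Gamma^4\tau_j^2 .$$

Then $\tau_j=\Gamma^{\alpha_j}$, where $\alpha_0=2k+5$ and $\alpha_{j+1}=2k\alpha_j+6k+5<(2k+5)\alpha_j$. Thus $\tau_j\le\Gamma^{E-1}\le T$.

Give the multipliers the Euclidean norm $|\nu|=\sqrt{mn}\,\|\nu\|_2$, which dominates $\|\nu\|_1$. The linear map

$$A_t:Z_{I_t}\to\mathbb R^p,\qquad A_t\nu=\nabla Q(x^t,\nu),$$

has at most $k$ singular values. So one of the $k+1$ intervals $(\omega_j,\omega_{j+1}]$ contains none of them. Call the first such $j$ the *level* of $t$.

A point of $\Lambda$ is determined by $k$ coordinates in $[0,1]$. A grid of mesh $1/(\Gamma^2\omega_j)$ in these coordinates splits $\Lambda$ into at most $(\Gamma^2\omega_j)^k$ cells. Since $mn\le2k$, each cell has $|\cdot|$-diameter at most

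$$\frac{2k\sqrt{2k}}{\Gamma^2\omega_j}\le\frac1{8\Gamma\omega_j}. \tag{3.8}$$

The *type* of a slow index $t$ consists of its level $j$, its support $I_t$, its block number $\lceil t/\tau_j\rceil$, and the level-$j$ cell containing $\lambda^t$. The number of types is at most

$$\sum_{j=0}^k4^k\cdot\frac{2T}{\tau_j}\cdot(\Gamma^2\omega_j)^k=\frac{2(k+1)4^k\,T}{\Gamma^5}. \tag{3.9}$$

*Step 3: two indices of the same type.* Let $s<t$ have the same type, of level $j$. Put $d=x^t-x^s$ and $\mu=\lambda^s-\lambda^t\in Z_{I_t}$. Then $t-s<\tau_j$, and (3.7) gives

$$\|A_t\mu\|\le\|\nabla Q(x^s,\lambda^s)\|+\|d\|+\|\nabla Q(x^t,\lambda^t)\|\le4\Gamma\tau_j .$$

Split $\mu=\mu'+\mu''$ along the right singular vectors of $A_t$. Here $\mu'$ corresponds to singular values at most $\omega_j$, and $\mu''$ to those above $\omega_{j+1}$.

For the first part, (3.7) and (3.8) give

$$|\langle A_t\mu',d\rangle|\le\omega_j\,|\mu|\,\Gamma(t-s)\le\frac{t-s}8 .$$

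For the second, $\|\mu''\|_1\le|\mu''|\le\|A_t\mu\|/\omega_{j+1}$. Lemma 3.3(iv) therefore gives

$$|\langle A_t\mu'',d\rangle|\le\frac{4\Gamma\tau_j}{\Gamma^4\tau_j^2}\,\Gamma^2(t-s)^2\le\frac{4(t-s)}\Gamma\le\frac{t-s}8 .$$

Inserting both bounds in Lemma 3.3(iii), we obtain

$$\langle u^s,x^t-x^s\rangle\le-\frac{t-s}4 . \tag{3.10}$$

*Step 4: each type is small.* Let $t$ be the last index of a type. For an integer $b\ge0$, let $S_b$ be the set of indices $s$ of that type with $2^b\le t-s<2^{b+1}$. Suppose $S_b$ is non-empty, let $s_0=\min S_b$, and put $z=x^t-x^{s_0}$.

For $s\in S_b$ we have $x^s-x^{s_0}\in V_s\perp u^s$, so (3.10) gives $\langle u^s,z\rangle\le-2^b/4$. The vectors $u^s$ are orthogonal and have norm at most $\Gamma$. Bessel's inequality and (3.7) yield

$$|S_b|\,\frac{4^b}{16\Gamma^2}\le\|z\|^2\le4^{b+1}\Gamma^2,$$

that is, $|S_b|\le64\Gamma^4$. At most $\lceil E\log_2\Gamma\rceil$ values of $b$ occur. Hence a type contains at most $65\Gamma^4\lceil E\log_2\Gamma\rceil$ indices.

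Multiplying by (3.9) and using (3.6), we find fewer than $T/2$ slow indices. This contradicts Step 1. □

We can now prove the main result.

**Theorem 3.1.** *Let Assumption A hold, and suppose that $\kappa:=L^2/(\rho\varepsilon)\ge1$. Put*

$$c_k=\frac1{3(2k+5)^{k+1}} .$$

*Then SubPLM returns an $\varepsilon$-critical point after at most*

$$C_k\Big(\frac{L\Delta}{\varepsilon^2}+\kappa^{1/3}\Big)\kappa^{-c_k}$$

*passes, where $C_k$ depends only on $k$. In particular, it needs $O(\varepsilon^{-2+c_k})$ evaluations, uniformly in the dimension $p$ and in the size of the gradients.*

*Proof.* By (3.1), $R=(2\kappa)^{1/3}\ge1$. Lemma 3.2(i) gives $\|x\|\le F(0)-F(x)<R$ before the last step of an epoch. Steps have length at most $1$, so every point of the epoch satisfies $\|x\|\le2R$.

In the new units $\rho(2R)^3=1$. On this ball, Taylor's formula and (3.2) give

$$|g_{i,y}(a+x)-q_{i,y}(x)|\le\tfrac14,\qquad\|\nabla g_{i,y}(a+x)-\nabla q_{i,y}(x)\|\le\tfrac13 . \tag{3.11}$$

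Suppose that the method returns $w=a+x^{t-1}+d$. At $x^{t-1}$, the maximum in (3.3) depends only on the projection of the step onto $V_t$. Hence $d=D_{\mathbb R^p,1}(x^{t-1})$. Lemma 3.2(ii) with $V=\mathbb R^p$, together with (3.11), gives $\lambda\in\Lambda$ such that

$$\|\nabla\mathcal L(w,\lambda)\|\le\tfrac{10}3,\qquad g(w)-\mathcal L(w,\lambda)\le\tfrac32 .$$

By (2.1), $\|\mathcal G(w)\|^2\le\frac{100}9+\frac32<16$, so $w$ is $\varepsilon$-critical.

Every round is finite, since each step other than its last lowers $F$ by at least $h$. An epoch that does not return ends with

$$g(a+x)\le F(0)-R+\tfrac14\le g(a)-R/2 .$$

There are therefore at most $1+2\Delta/R$ epochs, with $\Delta$ in the new units.

Each round adds at most $k+1$ directions. By Lemma 3.1, an epoch costs at most $1+(k+1)(T+1)$ passes. By Proposition 3.1, the total is at most $(R+\Delta)R^{-1/E}$ times a constant depending on $k$. Returning to the original units completes the proof. □

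The same decrease shows that an epoch solves $O(R^2)$ subproblems (3.3). Their total number is thus polynomial in $1/\varepsilon$, and all of them are strongly convex.

## 4 Non-degenerate Ties

The exponent $c_k$ is small because singular values may occupy many scales. When they are bounded away from zero, one Hessian suffices for a whole epoch.

For $r>0$, let $I_r(w)$ be the set of pairs $(i,y)$ satisfying

$$g_{i,y'}(w)-g_{i,y}(w)\le r\|\nabla g_{i,y'}(w)-\nabla g_{i,y}(w)\|+Lr^2\qquad\text{for all }y'\in Y .$$

By Taylor's formula, this set contains every piece that attains its maximum somewhere within distance $r$ of $w$.

**Assumption B.** There are $r,\sigma>0$ such that $\|\nabla\mathcal L(w,\nu)\|\ge\sigma\|\nu\|_1$ whenever $g(w)\le g(w^0)$ and $\nu\in Z_{I_r(w)}$.

This is a uniform version of linear independence of the gradient differences of tied pieces. Strict complementarity is not required.

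**Theorem 4.1.** *Let Assumptions A and B hold. Put $\bar\rho=\rho+L^2/\sigma$ and $\bar\kappa=L^2/(\bar\rho\varepsilon)$, and suppose that $\bar\kappa\ge1600$ and $\varepsilon\le\bar\rho r^2$. Then a deterministic first-order method finds an $\varepsilon$-critical point in*

$$O\Big(k\,\big(L^{1/2}\bar\rho^{1/4}\Delta\,\varepsilon^{-7/4}+\bar\kappa^{1/4}\big)\log\bar\kappa\Big)$$

*passes, with an absolute implied constant.*

*Proof.* Use the units (3.1), in which $\sigma$ becomes $4\sigma/\varepsilon$ and $r$ becomes $8Lr/\varepsilon$. Set $R=\sqrt{\bar\kappa}/10$, $h=1/(16R)$ and $\delta=1/400$. In these units,

$$R\ge4,\qquad\rho R^2\le\tfrac1{1600},\qquad R^2\le\delta\sigma,\qquad3R\le r .$$

We describe an epoch that either lowers $g$ by $R/8$ or returns an $\varepsilon$-critical point. Let $a$ be its anchor and $I=I_r(a)$. Within distance $3R$ of $a$ we have $g=\max_{\lambda\in\Lambda_I}\mathcal L(\cdot,\lambda)$. Write

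$$\mathcal L_a(x,\nu)=\mathcal L(a,\nu)+\langle\nabla\mathcal L(a,\nu),x\rangle .$$

*Step 1: a reference multiplier.* Let $\pi\in\Lambda_I$ minimize the norm of $\xi=\nabla\mathcal L(a,\pi)$. Then $\langle\nabla\mathcal L(a,\lambda),\xi\rangle\ge\|\xi\|^2$ for all $\lambda\in\Lambda_I$. If $\|\xi\|>R$, the step $-R\xi/\|\xi\|$ lowers $g$ by at least $3R^2/4$, and the epoch ends. From now on let $\|\xi\|\le R$.

*Step 2: correcting the ties.* For $e\in\mathbb R^I$, Assumption B shows that $\nabla\mathcal L(a,\nu)\mapsto\langle\nu,e\rangle$, for $\nu\in Z_I$, is a well-defined linear functional of norm at most $\|e\|_\infty/\sigma$. Let $Ke$ be its representing vector. The map $K$ is linear.

Let $e(x)\in\mathbb R^I$ collect the first-order Taylor remainders of the pieces at $a+x$. For $\|x\|\le2R$, two passes compute

$$x'=x-Ke(x),\qquad\hat x=x-Ke(x') .$$

We have $\|e(x)\|_\infty\le R^2$, and $e$ is $\frac32R$-Lipschitz into $\ell_\infty$ on the ball of radius $3R$. Hence, successively,

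$$\|x'-x\|\le\delta,\qquad\|\hat x-x'\|\le\frac{3R\delta}{2\sigma}\le\delta,\qquad\|e(\hat x)-e(x')\|_\infty\le\frac{9R^2\delta}{4\sigma}\le\delta .$$

For $\nu\in Z_I$, the definition of $K$ gives $\mathcal L(a+\hat x,\nu)=\mathcal L_a(x,\nu)+\langle\nu,e(\hat x)-e(x')\rangle$. Therefore

$$\|\hat x-x\|\le2\delta,\qquad|\mathcal L(a+\hat x,\nu)-\mathcal L_a(x,\nu)|\le\delta\|\nu\|_1 . \tag{4.1}$$

*Step 3: a model that certifies descent.* Let $B=\sum\pi_{i,y}B_{i,y}$, with matrices satisfying (3.2), and define

$$\Phi(x)=\max_{\lambda\in\Lambda_I}\mathcal L_a(x,\lambda)+\tfrac12\langle Bx,x\rangle .$$

Let $\|x\|\le2R$. Apply (4.1) with $\nu=\lambda-\pi$. Then use Taylor's formula and the bound $\|\nabla\mathcal L(\cdot,\pi)\|\le\frac52R$, valid within distance $3R$ of $a$. This gives

$$\begin{aligned}g(a+\hat x)&\le\mathcal L(a+\hat x,\pi)+\max_{\lambda\in\Lambda_I}\mathcal L_a(x,\lambda-\pi)+2\delta\\&\le\Phi(x)+5R\delta+\tfrac43\rho R^3+\tfrac1{12}+2\delta\ \le\ \Phi(x)+R/8 .\end{aligned}$$

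So the epoch may end, with new anchor $a+\hat x$, as soon as we find a point with

$$\|x\|\le2R,\qquad\Phi(x)\le g(a)-R/4 . \tag{4.2}$$

*Step 4: the Krylov space.* Define

$$V_1=\operatorname{span}\{\nabla\mathcal L(a,\lambda):\lambda\in\Lambda_I\},\qquad V_{l+1}=V_l+BV_l,\qquad N=2+\lceil\sqrt R\,\log(16R^2)\rceil .$$

By Lemma 3.1, computing $B$ on $V_N$ takes at most $(k+1)N$ passes. Let $W=V_N\cap V_1^\perp$. If a unit vector $z\in W$ has $\langle Bz,z\rangle\le-1/(2R)$, then $x=Rz$ satisfies (4.2). Otherwise the operator

$$S=P_W(B+R^{-1}\mathrm{Id})|_W$$

has its spectrum in $[1/(2R),2]$.

The function $\Phi+\|\cdot\|^2/(2R)$ is an average of maxima of quadratics whose common Hessian has norm at most $1$. Apply the steps $D_{V_N,0}$ to this function, starting at $0$, until (4.2) holds or a step has length at most $h$.

The function does not increase along these steps. So, as long as $\Phi(x)>g(a)-R/4$, we have $\|x\|<R$. Lemma 3.2(i) then bounds the number of steps by $O(R^3)$. If (4.2) is never reached, Lemma 3.2(ii) gives $x\in V_N$ and $\lambda\in\Lambda_I$ with

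$$\|x\|<R,\qquad\|P_{V_N}\eta\|\le2h,\qquad\max_{\lambda'\in\Lambda_I}\mathcal L_a(x,\lambda'-\lambda)\le h^2, \tag{4.3}$$

where $\eta=\nabla\mathcal L(a,\lambda)+Bx+x/R$. In this case we return $a+\hat x$.

*Step 5: the returned point is critical.* Write $x=v+z$ with $v\in V_1$ and $z\in W$. Put $b=P_WBv$, so that $b\in V_2$ and $\|b\|\le R$. Projecting $\eta$ onto $W$ gives

$$z=S^{-1}P_W\eta-S^{-1}b .$$

The Chebyshev estimate [15, Section 6.11] provides a polynomial $\phi$ of degree at most $N-3$ such that

$$|1-s\phi(s)|\le2\Big(\frac{2\sqrt R-1}{2\sqrt R+1}\Big)^{N-2}\le2e^{-(N-2)/\sqrt R}\qquad\text{for }s\in[1/(2R),2].$$

For $l<N$, the operator $S$ maps $W\cap V_l$ into $W\cap V_{l+1}$. Hence $v-\phi(S)b\in V_{N-1}$, and

$$\operatorname{dist}(x,V_{N-1})\le4Rh+4R^2e^{-(N-2)/\sqrt R}\le\tfrac12 .$$

Since $BV_{N-1}\subseteq V_N$, the component of $\eta$ orthogonal to $V_N$ has norm at most $\frac12$. Together with (4.3), this gives

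$$\|\nabla\mathcal L(a,\lambda)+Bx\|\le2 .$$

In particular, $\|\nabla\mathcal L(a,\lambda-\pi)\|\le2R+2\le3R$, so Assumption B yields $\|\lambda-\pi\|_1\le3R/\sigma$. We expand $\nabla\mathcal L(\cdot,\pi)$ to first order and use the Lipschitz bound for $\nabla\mathcal L(\cdot,\lambda-\pi)$. This yields

$$\|\nabla\mathcal L(a+\hat x,\lambda)\|\le2+\frac{\rho R^2}2+\frac1{24R}+\frac{3R^2}{2\sigma}+\delta\le3 .$$

By (4.1) and (4.3), $g(a+\hat x)-\mathcal L(a+\hat x,\lambda)\le h^2+2\delta\le1$. Inequality (2.1) now gives $\|\mathcal G(a+\hat x)\|<4$.

There are at most $1+8\Delta/R$ epochs, and each costs at most $3+(k+1)N$ passes. Returning to the original units gives the stated bound. □

**Remark 4.1.** The exponent $7/4$ in Theorem 4.1 is optimal. Given a smooth $f$, let every $g_i$ have the piece $f$, with its other pieces equal to $f$ minus a large constant. Then Assumption B holds for every $\sigma$, and $\mathcal G=\nabla f$. For small $\varepsilon$ and large dimension, first-order methods need $\Omega(L^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4})$ evaluations on this class, whether they are deterministic [17] or randomized [16].

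To conclude, Lipschitz Hessians break the $\varepsilon^{-2}$ rate for every fixed number of pieces, and non-degenerate ties allow the optimal exponent. Both methods use full passes rather than single samples. The gain $c_k$ is extremely small for large $k$, and $C_k$ grows at least exponentially in our proof, so Theorem 3.1 concerns the exponent and is not a practical speed-up on large data sets. Without Assumption B, the optimal exponent lies in $[7/4,\,2-c_k]$, and we do not determine it.
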